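# A Short Error Analysis of Floating-Point Matrix Multiplication via Integer Slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelfattah, Dongarra, Fasi, Mikaitis, and Tisseur [arXiv:2506.11277] have bounded the componentwise error of the integer Ozaki scheme in terms of the number of slices and the scaling of the two factors. We give a shorter proof of their bounds in the same setting: the slices are obtained by truncation, their products are exact, and neither overflow nor underflow occurs. The proof rests on a union bound for the products of digits that lie on or beyond a diagonal of the multiplication table. Applied to the first omitted diagonal, it bounds the products that are dropped. Applied to a retained diagonal, it shows that a block of floating-point additions is exact. The full and the reduced scheme are thus treated together, no carries need to be counted, and the constants are slightly smaller.

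**Key words.** matrix multiplication, Ozaki scheme, floating-point arithmetic, integer arithmetic, error analysis.

**MSC codes.** 65F99, 65G50

## 1. Introduction

Many current GPUs multiply matrices of 8-bit integers so quickly that it can pay to replace one binary64 matrix product by dozens of integer ones. The underlying technique is due to Ozaki, Ogita, Oishi, and Rump [9]. It cuts the factors $A$ and $B$ into slices that are narrow enough to be multiplied exactly, and then adds the products in floating-point arithmetic. Ootomo, Ozaki, and Yokota [8] adapted it to integer matrix multiply–accumulate (MMA) units. Their algorithm omits the least significant products, as is also done in multiword arithmetic [5].

Uchino, Ozaki, and Imamura [11] analyzed this algorithm for factors with the same number of slices. Abdelfattah, Dongarra, Fasi, Mikaitis, and Tisseur [1] allowed the two numbers to differ. Their main result bounds the error by a multiple of $|A||B|$ that depends on the scaling of the rows of $A$ and the columns of $B$. It is obtained in three stages: a bound for the scheme that forms all products, a bound for the reduced scheme, and a count of the additions that are exact.

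Among later analyses, Carson and Ma [4] treat floating-point slices, and Kulkarni, Demmel, and Grigori [7] treat unsigned integer slices. Both assume equally many slices for the two factors. Brower, Caday, and Gunnels [3] study methods that form the whole fixed-point product exactly, building on the exponent span capacity of Schwarz et al. [10].

Here we derive all three stages of [1] from one elementary inequality. As in that work, the slices are obtained by truncation, their products are exact, and overflow and underflow are excluded. Sections 2 and 3 describe the arithmetic and the algorithm, and section 4 contains the proof. The examples in section 5 are not needed for the proof. They test the constants and show that one intermediate relation in [1] can fail, although the final bounds given there are correct.

## 2. Floating-point arithmetic

Let $\mathbb F_p$ be the set of binary floating-point numbers with precision $p$, and let $u=2^{-p}$. Operations are rounded to nearest. Throughout, all data are finite, and neither overflow nor underflow occurs. Absolute values and inequalities between matrices are entrywise.

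We need two standard facts. First, an addition is exact if its result has the form $N2^e$, where $N$ and $e$ are integers and $|N|\le 2^p$.

Second, suppose that $z_1,\dots,z_\psi\in\mathbb F_p$ are added in any order and that $(\psi-1)u<1$. Each summand passes through at most $\psi-1$ roundings, so by [6, Lem. 3.1] the computed sum is

$$
\sum_{g=1}^{\psi}(1+\theta_g)z_g,\qquad |\theta_g|\le\gamma_{\psi-1},\qquad\text{where }\ \gamma_j:=\frac{ju}{1-ju}. \tag{2.1}
$$

## 3. The Ozaki scheme with integer slices

*Slicing.* Consider $A\in\mathbb F_p^{m\times k}$ with no zero row and $B\in\mathbb F_p^{k\times n}$ with no zero column, and put $C=AB$. Let $\alpha_i$ and $\beta_j$ be the least powers of two that exceed $\max_r|a_{ir}|$ and $\max_r|b_{rj}|$, respectively. Fix a slice width $t\ge1$.

For a scaled entry $x=a_{ir}/\alpha_i$, the number $|x|<1$ has a terminating expansion in radix $2^t$. Its $\ell$th digit, taken with the sign of $x$, is the $(i,r)$ entry of the integer slice $A_{(\ell)}$. We write $x_\ell$ for this signed digit multiplied by $2^{-\ell t}$. The digits share one sign and have magnitude at most $2^t-1$, so

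$$
\sum_{\ell\ge1}x_\ell=x,\qquad \sum_{\ell\ge1}|x_\ell|=|x|,\qquad \sum_{\ell>s}|x_\ell|\le2^{-st}\quad(s=0,1,\dots). \tag{3.1}
$$

The slices $B^{(h)}$ and the terms $y_h$ are obtained from $y=b_{rj}/\beta_j$ in the same way. This is the splitting in [1, eq. (3.4)], and it gives

$$
C=\operatorname{diag}(\alpha)\Bigl(\sum_{\ell,h\ge1}P_{\ell h}\Bigr)\operatorname{diag}(\beta),\qquad P_{\ell h}:=2^{-(\ell+h)t}A_{(\ell)}B^{(h)}. \tag{3.2}
$$

The entries of $A_{(\ell)}B^{(h)}$ have magnitude below $2^{T'}$, where $T'=2t+\lceil\log_2k\rceil$. As in [1], we assume that the MMA unit accumulates in signed $(T+1)$-bit integers with $T'\le T\le p$. Each $P_{\ell h}$ can then be computed and stored exactly.

*Choice of products.* The algorithm uses $s_A\ge1$ slices of $A$ and $s_B\ge1$ slices of $B$. Put

$$
R=\{1,\dots,s_A\}\times\{1,\dots,s_B\},\qquad s_m=\min(s_A,s_B),\qquad s_M=\max(s_A,s_B).
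$$

For $d\ge0$, *diagonal* $d$ consists of the pairs $(\ell,h)\in R$ with $\ell+h=d+2$. The number $\nu_d$ of these pairs satisfies

$$
\nu_d\le\min(d+1,s_m). \tag{3.3}
$$

We fix a cutoff $D\ge1$ and retain the products on diagonals $0,\dots,D-1$. The two variants in [1] are special cases.

- The *full* scheme retains all of $R$. Here $D=s_A+s_B-1$ and $\nu_D=0$.
- The *reduced* scheme retains the pairs of $R$ with $\ell+h\le s_M+1$. Here $D=s_M$ and $\nu_D=s_m-1$.

For example, if $s_A=3$ and $s_B=4$, then the pairs of $R$ lie on the diagonals

$$
\begin{matrix}0&1&2&3\\ 1&2&3&\mathbf 4\\ 2&3&\mathbf 4&5\end{matrix}
$$

and the reduced scheme omits the $\nu_4=2$ pairs in bold and the pair beyond them.

*Accumulation.* The retained $P_{\ell h}$ are partitioned into $\psi$ groups, each of which is summed without error, in either integer or floating-point arithmetic. The $\psi$ group sums are added in floating-point arithmetic in any order, and we assume that $(\psi-1)u<1$. Exact scaling by $\operatorname{diag}(\alpha)$ and $\operatorname{diag}(\beta)$ then gives the computed product $\widehat C$.

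Groups consisting of one product are always admissible. Section 4.3 provides larger ones.

## 4. Error analysis

We first recall the bounds to be proved. They involve the quantities

$$
\kappa_A=2\max_i\frac{\max_r|a_{ir}|}{\min_r|a_{ir}|},\qquad \kappa_B=2\max_j\frac{\max_r|b_{rj}|}{\min_r|b_{rj}|},
$$

$$
\zeta=2^{-s_At}\kappa_A+2^{-s_Bt}\kappa_B+2^{-(s_A+s_B)t}\kappa_A\kappa_B,\qquad \zeta'=\zeta+s_m2^{-s_Mt}\kappa_A\kappa_B .
$$

According to [1, sects. 4.2 and 4.3], the full and the reduced scheme satisfy, respectively,

$$
|\widehat C-C|\le\bigl(\zeta+\gamma_{\psi-1}(1+\zeta)\bigr)|A||B|, \tag{4.1}
$$

$$
|\widehat C-C|\le\bigl(\zeta'+\gamma_{\psi}(1+\zeta')\bigr)|A||B|, \tag{4.2}
$$

where (4.2) presupposes $\psi u<1$. Here $\psi$ may be the number of products, or the number of *levels* of consecutive diagonals constructed in [1, sect. 4.4].

The only property of $\kappa_A$ and $\kappa_B$ that we use is

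$$
\alpha_i\le\kappa_A|a_{ir}|\ \text{ if }a_{ir}\ne0,\qquad \beta_j\le\kappa_B|b_{rj}|\ \text{ if }b_{rj}\ne0. \tag{4.3}
$$

It holds because $\alpha_i\le2\max_r|a_{ir}|$ and $\beta_j\le2\max_r|b_{rj}|$. It still holds if the minima above are restricted to nonzero entries, so zeros in the factors need not make the bound infinite.

The proof relates to earlier work as follows.

- In [1], the product of two perturbed factors is expanded, the omitted products are estimated separately according to which of $s_A$ and $s_B$ is larger, and the approximate product is then bounded in turn. We need no intermediate matrices and no case distinction.
- The analyses in [4, sect. 3.2] and [7, sect. 3.2.1], the second of which follows [11], rearrange the truncation error for $s_A=s_B=D$ into products of slices and residuals, and bound both kinds of factor. We need no rearrangement and bound only tails, so unequal slice counts and other cutoffs require no extra work.
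- The levels in [1] are justified by tracking carry bits from one diagonal to the next. Here their exactness follows from the inequality that bounds the omitted products.
- Several ingredients are known. Bounding the accumulation error by a multiple of $|A||B|$ through the common sign of the digits is due to [11, sect. 5]; see also [7, eq. (5)]. Exactness is likewise proved in [11] by showing that a sum is a small integer multiple of a power of two. Estimates of the same type as (4.5) below are classical for short products in multiple-precision arithmetic [2, sect. 3.3]. What we add is the covering argument and its use for both sources of error.

### 4.1. General results on truncation error

Fix two scaled entries $x$ and $y$, and give a set $E$ of pairs of positive integers the *weight*

$$
w(E)=\sum_{(\ell,h)\in E}|x_\ell||y_h| .
$$

The weight of a union is at most the sum of the weights, and the weight of a Cartesian product factors into two sums. Hence (3.1) gives

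$$
w(\text{all pairs})=|x||y|,\qquad w(\{\ell>s_A\})\le2^{-s_At}|y|,\qquad w(\{h>s_B\})\le2^{-s_Bt}|x|. \tag{4.4}
$$

Let $R_d$ be the set of pairs of $R$ that lie on diagonal $d$ or a later one. Starting from such a pair and lowering one index at a time towards $(1,1)$, we stay in $R$ and must meet diagonal $d$. Thus $R_d$ is covered by the $\nu_d$ quadrants $\{\ell\ge\ell_0,\ h\ge h_0\}$ whose corner $(\ell_0,h_0)$ lies on diagonal $d$. By (3.1), each quadrant has weight at most $2^{-(\ell_0-1)t}\,2^{-(h_0-1)t}=2^{-dt}$. Therefore

$$
w(R_d)\le\nu_d\,2^{-dt}. \tag{4.5}
$$

### 4.2. Computation of all or some of the products

Fix $i$ and $j$. By (2.1), each retained term $(P_{\ell h})_{ij}$ enters the computed sum with the factor $1+\theta_{\ell h}$ of its group, where $|\theta_{\ell h}|\le\gamma_{\psi-1}$. For every other pair, set $\theta_{\ell h}=-1$. With $x^{(r)}=a_{ir}/\alpha_i$ and $y^{(r)}=b_{rj}/\beta_j$, equation (3.2) gives

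$$
\widehat c_{ij}-c_{ij}=\alpha_i\beta_j\sum_{r=1}^k\ \sum_{\ell,h\ge1}\theta_{\ell h}\,x^{(r)}_\ell y^{(r)}_h . \tag{4.6}
$$

Consider one value of $r$ and drop the superscript. A pair that is not retained has $\ell>s_A$, or has $h>s_B$, or belongs to $R_D$. By (4.4) and (4.5),

$$
\Bigl|\sum_{\ell,h\ge1}\theta_{\ell h}\,x_\ell y_h\Bigr|\le 2^{-s_At}|y|+2^{-s_Bt}|x|+\nu_D2^{-Dt}+\gamma_{\psi-1}|x||y|. \tag{4.7}
$$

If $xy=0$, the left-hand side vanishes. Otherwise, (4.3) says that $1\le\kappa_A|x|$ and $1\le\kappa_B|y|$. In either case the left-hand side is at most $(\omega+\gamma_{\psi-1})|x||y|$, where

$$
\omega:=2^{-s_At}\kappa_A+2^{-s_Bt}\kappa_B+\nu_D2^{-Dt}\kappa_A\kappa_B . \tag{4.8}
$$

Summing over $r$ in (4.6) proves the main result.

**Theorem 4.1.** *Let $\widehat C$ be computed as in section 3, without overflow or underflow, from $s_A$ and $s_B$ truncated slices, with cutoff $D$ and $\psi$ exactly summed groups, where $(\psi-1)u<1$. If $\kappa_A$ and $\kappa_B$ satisfy (4.3) and $\omega$ is given by (4.8), then*

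$$
|\widehat C-C|\le(\omega+\gamma_{\psi-1})\,|A||B| .
$$

### 4.3. Exact accumulation in floating-point arithmetic

Take any subset of the products on the $q\ge1$ diagonals $K,\dots,K+q-1$, and consider one entry of their sum. It is an integer multiple of $2^{-(K+q+1)t}$, because $\ell+h\le K+q+1$ for each of these products. Its magnitude is at most $k\nu_K2^{-Kt}$, by (4.5) applied to each of the $k$ terms of the inner product. The entry therefore equals $N2^{-(K+q+1)t}$ for an integer $N$ with $|N|\le k\nu_K2^{(q+1)t}$. This applies to every partial sum, so the first fact in section 2 gives the following result.

**Theorem 4.2.** *In the setting of section 3, and barring overflow and underflow, the products on diagonals $K,\dots,K+q-1$ are summed exactly in floating-point arithmetic, in any order, provided that*

$$
k\,\nu_K\,2^{(q+1)t}\le2^p. \tag{4.9}
$$

### 4.4. Discussion

We now check that these two theorems contain the results of [1].

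*The error bounds.* For the full scheme $\nu_D=0$, so $\omega\le\zeta$ and (4.1) follows. For the reduced scheme $D=s_M$ and $\nu_D=s_m-1$, so $\omega\le\zeta'$ and (4.2) follows.

Theorem 4.1 is in fact slightly stronger. It removes the last term of $\zeta$ and the factors $1+\zeta$ and $1+\zeta'$. In (4.2) it also replaces $s_m$ by $s_m-1$ and $\gamma_\psi$ by $\gamma_{\psi-1}$.

*The levels.* In [1, eq. (4.22)], a level that starts at diagonal $K$ is assigned $Q$ diagonals, where

$$
Q=\Bigl\lfloor\frac{p-T'-1-e}{t}\Bigr\rfloor,\qquad e=\bigl\lceil\log_2\max\{1,-\eta(K,K+Q)\}\bigr\rceil,\qquad \eta(K,M)=\sum_{l=K}^{M}(2^t-l).
$$

Since $k2^{2t}\le2^{T'}$, we have $k2^{(Q+1)t}\le2^{p-t-1-e}$. Thus (4.9) holds for $q=Q$ as soon as $\nu_K\le2^{t+1+e}$. This is clear if $\nu_K\le2^{t+1}$. Otherwise $K\ge2^{t+1}$ by (3.3), every term of $\eta$ is negative, and $2^e\ge K-2^t\ge K/2$. Hence $2^{t+1+e}\ge2K\ge\nu_K$, as required.

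A nonrecursive version of the rule in [1] uses $\eta(1,s)$ instead, for a slice count $s\ge s_m$. It is covered too, because $\nu_K>2^{t+1}$ implies $s>2^{t+1}$, and then $2^e\ge s(s+1-2^{t+1})/2\ge s\ge\nu_K$. The levels of [1] are therefore admissible groups in Theorem 4.1.

For binary64 with INT8 slices, we have $p=53$ and $t=7$. If $k\le2^{17}$ and $s_m\le256$, then (4.9) allows three diagonals in every level, and four in the first because $\nu_0=1$. For $D\ge2$, one may thus take $\psi=\lceil(D-1)/3\rceil$.

*Bounds without $\kappa_A$ and $\kappa_B$.* For $s_A=s_B=D=s$, we can instead use $|x|,|y|\le1$ in the first two terms of (4.7). This gives

$$
|\widehat C-C|\le(s+1)\,k\,2^{-st}\alpha\beta^T+\gamma_{\psi-1}|A||B|,
$$

which is the form of bound obtained in [4] and [7] for their splittings.

## 5. Examples

All three examples can be checked by hand.

### 5.1. Sharpness of the truncation bound

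Suppose that $(s_M+1)t\le p$, and let $A=B=[a]$ with $a=1-2^{-(s_M+1)t}$. Then (4.3) holds with $\kappa_A=\kappa_B=1/a$. All the products are nonnegative, and

$$
P_{\ell h}=(1-2^{-t})^2\,2^{-(\ell+h-2)t},\qquad 1\le\ell,h\le s_M+1 .
$$

The omitted pairs include $(s_A+1,1)$, $(1,s_B+1)$, and the $\nu_D$ pairs on diagonal $D$. The omitted products therefore sum to at least

$$
(1-2^{-t})^2\bigl(2^{-s_At}+2^{-s_Bt}+\nu_D2^{-Dt}\bigr)\ge(1-2^{-t})^2\,\omega a^2 .
$$

For $t=7$, the truncation error in this example exceeds 98% of $\omega|A||B|$.

### 5.2. Length of a level

Let $p=53$, $t=7$, $k=2^{17}-1$, and $s_A=s_B=7$, and let every entry of $A$ and $B$ be $1-2^{-49}$. Each entry of the sum of the products on diagonals 4 to 7 is $2^{-63}N$, where

$$
N=127^2\,k\,(5\cdot2^{21}+6\cdot2^{14}+7\cdot2^7+6).
$$

Since $N>2^{54}$ and $N\equiv2\pmod4$, this sum is not a binary64 number. Levels after the first therefore cannot in general be extended from three diagonals to four.

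### 5.3. Cancellation in the accumulation

The derivation in [1, eqs. (4.9) and (4.19)] treats the accumulation error as a relative error of at most $\gamma_{\psi-1}$ in the sum of the retained products. This can fail when the products cancel. Take $p=53$, $t=7$, $s_A=s_B=9$, and

$$
A=\begin{bmatrix}2^{-1}&2^{-1}&-2^{-8}\end{bmatrix},\qquad B=\begin{bmatrix}2^{-8}&2^{-63}&2^{-1}\end{bmatrix}^T .
$$

The nonzero products are $P_{1,2}=2^{-9}$, $P_{1,9}=2^{-64}$, and $P_{2,1}=-2^{-9}$, and both variants retain all three. Adding them in this order, as [1, Alg. 3.1] does, returns $0$, whereas their sum is $2^{-64}$. The relative error is thus $1$.

Equation (4.6) attaches the errors to the summands, so it is unaffected by cancellation. In particular, Theorem 4.1 establishes (4.1) and (4.2) without this step.

## 6. Conclusion

For truncated slices with exact products, and in the absence of overflow and underflow, the componentwise error bounds for the integer Ozaki scheme follow from (4.5) and the standard bound for summation. With $d=D$, inequality (4.5) controls the omitted products, and with $d=K$ it controls the partial sums within a level.

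The proof relies on all digits of an entry having the same sign, which is true of the splitting analyzed in [1]. Slices obtained by rounding to nearest [11] or by unsigned encoding [10] lack this property, and we make no claim about them.

## References

[1] A. Abdelfattah, J. Dongarra, M. Fasi, M. Mikaitis, and F. Tisseur, *Analysis of floating-point matrix multiplication computed via integer arithmetic*, arXiv:2506.11277, 2025. Numbering refers to the version of 16 April 2026.

[2] R. P. Brent and P. Zimmermann, *Modern Computer Arithmetic*, Cambridge University Press, 2010.

[3] C. Brower, P. Caday, and J. Gunnels, *Providing accuracy guarantees for the fixed-point emulation of matrix multiplication*, arXiv:2611.19008, 2026.

[4] E. Carson and Y. Ma, *Adaptive accuracy-driven splitting in Ozaki matrix multiplication and application to block LU factorization*, arXiv:2611.03158, 2026.

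[5] M. Fasi, N. J. Higham, F. Lopez, T. Mary, and M. Mikaitis, *Matrix multiplication in multiword arithmetic: Error analysis and application to GPU tensor cores*, SIAM J. Sci. Comput., 45 (2023), pp. C1–C19.

[6] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[7] S. V. Kulkarni, J. W. Demmel, and L. Grigori, *Adaptive precision Cholesky with error guarantees*, arXiv:2611.19687, 2026.

[8] H. Ootomo, K. Ozaki, and R. Yokota, *DGEMM on integer matrix multiplication unit*, Int. J. High Perform. Comput. Appl., 38 (2024), pp. 297–313.

[9] K. Ozaki, T. Ogita, S. Oishi, and S. M. Rump, *Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications*, Numer. Algorithms, 59 (2012), pp. 95–118.

[10] A. Schwarz et al., *Guaranteed DGEMM accuracy while using reduced precision tensor cores through extensions of the Ozaki scheme*, in Proceedings of SCA/HPCAsia 2026, ACM, 2026; arXiv:2511.13778.

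[11] Y. Uchino, K. Ozaki, and T. Imamura, *Performance enhancement of the Ozaki scheme on integer matrix multiplication unit*, Int. J. High Perform. Comput. Appl., 39 (2025); arXiv:2409.13313.
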